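\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{\mathcal{K}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\HS}{\mathrm{HS}}

\title{Lower bounds for online convex optimization\\ over homogeneous cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
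\maketitle

\begin{abstract}
The Symmetric-Cone Multiplicative Weights Update has regret $O(\sqrt{T\ln r})$ over the trace-one slice of any cone of rank $r$ that is both homogeneous and self-dual. We show that self-duality cannot be dropped. For every $r\ge 8$ we construct a homogeneous cone of rank $r$ on which every algorithm has regret $\Omega(\sqrt{T}\,\ln r/\sqrt{\ln\ln r})$ against bounded linear losses, for all horizons $T\ge r$. No i.i.d.\ losses can give such a bound: we prove a dimension-free Khintchine inequality for all homogeneous cones, which yields expected regret $O(\sqrt{T\ln r})$ in the i.i.d.\ case. For bounded losses whose squared Frobenius norm is at most $k$, our construction is optimal up to a constant factor. With rank and horizon exponential in $k$ it forces regret $\Omega(\sqrt{kT})$, which gradient descent matches on every homogeneous cone, whereas density matrices admit regret $O(\sqrt{T\ln k})$.
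\end{abstract}

\section{Introduction}

Many tasks in learning and optimization require committing to a decision before its cost is known. Online convex optimization models this as a repeated game \cite{zinkevich,shalev}: in round $t$ an algorithm selects a point $p_t$ of a convex set $\U$, after which a convex loss function is announced. Lower bounds for linear losses apply to convex losses as well, so we consider only losses of the form $p\mapsto\la m_t,p\ra$. The \emph{regret} after $T$ rounds is
\[
\Reg_T=\sum_{t=1}^T\la m_t,p_t\ra-\min_{u\in\U}\sum_{t=1}^T\la m_t,u\ra .
\]

For losses bounded by one, multiplicative weights achieve regret $O(\sqrt{T\ln r})$ over the simplex in $\R^r$ \cite{cbl} and over $r\times r$ density matrices \cite{trw,ak}. Canyakmaz, Lin, Piliouras and Varvitsiotis \cite{clpv} placed both results in a single framework. Their \emph{Symmetric-Cone Multiplicative Weights Update}
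\begin{equation}\label{SCMWU}\tag{SCMWU}
p_{t+1}=\frac{\mathbf{exp}(-\eta\sum_{i\le t}m_i)}{\tr\,\mathbf{exp}(-\eta\sum_{i\le t}m_i)}
\end{equation}
has regret at most $2\sqrt{T\ln r}$, for $T\ge\ln r$, over the trace-one slice of any symmetric cone of rank $r$. The dimension of the cone plays no role. The underlying entropy is strongly convex in the trace norm, and Barakat, Lin, Lazarsfeld and Varvitsiotis \cite{bllv} used this to obtain fast rates in games, again with logarithmic dependence on the rank.

A cone is symmetric when it is homogeneous and self-dual. Experience from conic programming suggests that homogeneity alone might be enough. Every homogeneous cone has a rank \cite{vinberg}, and its optimal barrier parameter equals this rank \cite{gt}, exactly as for symmetric cones. Consequently, dimension-free iteration bounds for interior-point methods carry over to the larger class \cite{chua,tv}. This raises the question of whether the regret bound of \cite{clpv} carries over too, for some suitable algorithm.

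\medskip
\noindent{\bf This work: Online optimization without self-duality.} Let $\cc$ be a homogeneous cone. Fix a point $e$ in the interior of the dual cone $\cc^*$ and put $\tr(p)=\la e,p\ra$. We study the following game, which is the game of \cite{clpv} when $\cc$ is symmetric.

\begin{mdframed}
{\bf Online homogeneous-cone optimization}\\[1mm]
For $t=1,\dots,T$:\\
\hspace*{1em}The algorithm selects $p_t\in\U=\{p\in\cc:\tr(p)=1\}$.\\
\hspace*{1em}It observes a loss vector $m_t$ with $e\pm m_t\in\cc^*$ and pays $\la m_t,p_t\ra$.
\end{mdframed}

Our answer is negative. For each $r\ge8$ there is a homogeneous cone of rank $r$ on which regret of order $\sqrt T\,\ln r/\sqrt{\ln\ln r}$ is unavoidable once $T\ge r$. It follows that, for large $r$, these cones carry no regularizer with the strong convexity and the range of the symmetric-cone entropy.

To our knowledge, the best earlier lower bound in terms of the rank is the bound $\Omega(\sqrt{T\ln r})$ inherited from the simplex, which is proved with i.i.d.\ losses. We show that i.i.d.\ losses never give more than this on a homogeneous cone. We also determine, up to a constant factor, the worst-case long-horizon regret over all homogeneous cones when the losses have bounded Frobenius norm. We do not determine the worst-case regret as a function of the rank alone: the upper bound proved here for that problem is $O(\sqrt{rT})$.

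Our proofs follow the known correspondence between regret and the growth of vector-valued martingales \cite{pisier,sst}. That martingales can grow faster than independent sums in a general normed space is classical \cite{james}. What we show is that this happens for the natural norms of homogeneous cones. The construction combines the dyadic decomposition of a triangle, familiar from the study of triangular truncation \cite{kp}, with compression to a typical subspace in the style of Schumacher \cite{schumacher}. The closest precedent for our Khintchine inequality is the work of Song and Zhang \cite{sz} on hyperbolicity cones, where the parameter is the degree of the defining polynomial. For a homogeneous cone of rank $r$ this degree can be as large as $2^{r-1}$ \cite{gil,nakashima}.

\medskip
\noindent{\bf Paper organization.} Section~\ref{sec:prelim} recalls the matrix description of homogeneous cones and introduces the cones we use. Section~\ref{sec:main} states the results. We build the hard loss sequence in Section~\ref{sec:construction} and derive the two lower bounds from it in Sections~\ref{sec:rank} and~\ref{sec:frob}. Section~\ref{sec:iid} treats i.i.d.\ losses.

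\section{Preliminaries}\label{sec:prelim}

\paragraph{Homogeneous cones.}
All spaces are real and finite-dimensional. Cones are closed, convex and pointed, with nonempty interior. A cone is \emph{homogeneous} if its linear automorphisms act transitively on its interior. Its \emph{rank} is the one defined by Vinberg \cite{vinberg}, which for a symmetric cone is the rank of its Euclidean Jordan algebra. The dual of a homogeneous cone is homogeneous of the same rank, see \cite[Lemma 4.3]{gil}.

We work with a description by block matrices. Take positive integers $n_1,\dots,n_r$ and subspaces $V_{lj}\subseteq\R^{n_l\times n_j}$, for $1\le j<l\le r$, such that
\begin{itemize}
\item[(V1)] $A\in V_{lj}$ and $B\in V_{ji}$ imply $AB\in V_{li}$, for $i<j<l$;
\item[(V2)] $A\in V_{li}$ and $B\in V_{ji}$ imply $AB^\top\in V_{lj}$, for $i<j<l$;
\item[(V3)] $A\in V_{lj}$ implies that $AA^\top$ is a multiple of the identity, for $j<l$.
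\end{itemize}
Let $\V$ be the space of symmetric block matrices $x$ with scalar diagonal blocks $x_{ll}I_{n_l}$ and with blocks $X_{lj}\in V_{lj}$ below the diagonal. Let $\PP$ be the cone of positive semidefinite matrices in $\V$. The next theorem is the only structure theory we need.

\begin{theorem}[Ishi \cite{ishi}; see {\cite[Section 3.2]{gi}}]\label{thm:ishi}
The cone $\PP$ is homogeneous of rank $r$, and every homogeneous cone of rank $r$ is linearly isomorphic to a cone of this form. Each positive definite $x\in\V$ factors as $x=GG^\top$, where $G$ is block lower triangular with diagonal blocks $g_lI_{n_l}$, $g_l>0$.
\end{theorem}

\paragraph{Traces and norms.}
Given a homogeneous cone $\cc$, we fix a realization $\cc^*=\PP$ of its dual. Since $\PP$ is homogeneous, we may assume that $e=I$. Thus loss vectors are matrices in $\V$, and $\U$ consists of the linear functionals on $\V$ that are nonnegative on $\PP$ and equal to one at $I$.

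We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|A\|_{\HS}^2$ for the sum of the squared entries of $A$. The \emph{Frobenius norm} of $x\in\V$ counts each block once:
\[
\|x\|_F^2=\sum_{l}x_{ll}^2+2\sum_{j<l}\|X_{lj}\|^2 .
\]
By (V3) this norm is Euclidean. When all $n_l=1$ it is the usual Frobenius norm.

\begin{lemma}\label{lem:norms}
For every $x\in\V$:
\begin{enumerate}[(i)]
\item $\min_{u\in\U}\la x,u\ra=\lambda_{\min}(x)$ and $\max_{u\in\U}|\la x,u\ra|=\|x\|$.
\item $\|x\|^2\le2\|x\|_F^2$ and $\|x\|_F^2\le2r\|x\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $x-\lambda_{\min}(x)I\in\PP$, we have $\la x,u\ra\ge\lambda_{\min}(x)$ on $\U$. Equality holds for the functional $y\mapsto\xi^\top y\xi$, where $\xi$ is a unit eigenvector for $\lambda_{\min}(x)$. Applying this to $\pm x$ gives the second identity.

(ii) Write $x=L+L^\top$ with $L$ block lower triangular and $L_{ll}=\frac12x_{ll}I$. By (V3), the $l$-th block row of $L$ has squared norm $\frac14x_{ll}^2+\sum_{j<l}\|X_{lj}\|^2$. Summing over $l$ gives $\|L\|^2\le\frac12\|x\|_F^2$, hence the first inequality. Likewise, $x_{ll}^2+\sum_{j<l}\|X_{lj}\|^2$ is the squared norm of a submatrix of $x$, so it is at most $\|x\|^2$. Summing over $l$ gives the second.
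\end{proof}

The condition $e\pm m_t\in\cc^*$ now reads $\|m_t\|\le1$. By Lemma~\ref{lem:norms}, it says that the loss takes values in $[-1,1]$ on $\U$.

\paragraph{An explicit example: Tensor cones.}
Let $H_2,\dots,H_r$ be nonzero Euclidean spaces. Take the $l$-th block to be $\HH_l=H_{l+1}\otimes\dots\otimes H_r$, with $\HH_r=\R$, and set
\[
V_{lj}=\{\xi^\top\otimes I_{\HH_l}:\ \xi\in H_{j+1}\otimes\dots\otimes H_l\}.
\]
Conditions (V1), (V2) and (V3) follow, in this order, from the identities
\begin{align*}
(\xi^\top\otimes I_{\HH_l})(\zeta^\top\otimes I_{\HH_j})&=(\zeta\otimes\xi)^\top\otimes I_{\HH_l},\\
(\omega^\top\otimes I_{\HH_l})(\zeta\otimes I_{\HH_j})&=\big((\zeta^\top\otimes I)\omega\big)^\top\otimes I_{\HH_l},\\
(\xi^\top\otimes I_{\HH_l})(\xi\otimes I_{\HH_l})&=\|\xi\|^2I_{\HH_l},
\end{align*}
where $\xi$, $\zeta$ and $\omega$ parametrize $V_{lj}$, $V_{ji}$ and $V_{li}$. We call $\cc=\PP^*$ a \emph{tensor cone}. It is homogeneous of rank $r$, whatever the dimensions of the $H_l$. If all $H_l=\R$ it is the positive semidefinite cone, and if $r=2$ it is a second-order cone. We claim no novelty for the cones themselves; compare the inductive construction in \cite{nakashima}.

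Our losses use only the first block row and column. Given Euclidean spaces $R_0,\dots,R_{d-1}$, write $R$, $R_{\le a}$ and $R_{>a}$ for their tensor products over all indices, over indices at most $a$, and over indices above $a$. Empty products equal $\R$. A \emph{layered operator of width $N$} is a map
\[
W:R\to\bigoplus_{a=0}^{d-1}\big(\R^N\otimes R_{>a}\big),\qquad Wv=\big((W_a\otimes I_{R_{>a}})v\big)_{a},
\]
whose \emph{layers} $W_a:R_{\le a}\to\R^N$ are arbitrary linear maps.

\begin{lemma}\label{lem:embed}
For every $r\ge1+dN$ there are a tensor cone of rank $r$ and a linear map $W\mapsto\widehat W$ from layered operators of width $N$ into $\V$, such that
\[
\|\widehat W\|=-\lambda_{\min}(\widehat W)=\|W\|,\qquad\|\widehat W\|_F^2=2\sum_a\|W_a\|_{\HS}^2 .
\]
\end{lemma}

\begin{proof}
Put $H_{2+aN}=R_a$ for $0\le a<d$, and $H_l=\R$ for all other $l$. Then $\HH_1=R$. For $l=1+aN+j$ with $1\le j\le N$, we have $\HH_l=R_{>a}$ and $V_{l1}=\{\xi^\top\otimes I_{R_{>a}}:\xi\in R_{\le a}\}$. Define the $(l,1)$ block of $\widehat W$ by taking $\xi^\top$ to be the $j$-th row of $W_a$, and let all other blocks on or below the diagonal vanish. Then $\widehat W$ is the matrix $\left(\begin{smallmatrix}0&W^\top\\W&0\end{smallmatrix}\right)$ padded with zeros. Its extreme eigenvalues are $\pm\|W\|$, and the last identity follows from $\|\xi^\top\otimes I\|=\|\xi\|$.
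\end{proof}

\section{Online homogeneous-cone optimization}\label{sec:main}

An algorithm may be randomized and may know the cone and the horizon. We say that a class of losses \emph{forces regret $B$} if every algorithm has $\E\,\Reg_T\ge B$ on some fixed sequence from that class.

\medskip
\noindent{\bf Main theorem:} Throughout, the losses satisfy $\|m_t\|\le1$.
\begin{itemize}
\item[$(i)$] For every $r\ge8$ there is a homogeneous cone of rank $r$ on which, for every $T\ge r$, these losses force regret
\[
\frac1{200}\cdot\frac{\ln r}{\sqrt{\ln\ln r}}\cdot\sqrt T .
\]
\item[$(ii)$] Let $k\ge2$, and require also that $\|m_t\|_F^2\le k$. Regret at most $\sqrt{8kT}$ is achievable on every homogeneous cone. For every $r\ge1+2^{k/2}$ there is a homogeneous cone of rank $r$ on which, for every $T\ge2^{k/2}$, these losses force regret $\sqrt{kT}/46$.
\item[$(iii)$] On every homogeneous cone of rank $r\ge2$, Follow-the-Leader has expected regret at most $63\sqrt{T\ln r}$ against i.i.d.\ losses.
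\end{itemize}

The three parts are Theorems~\ref{thm:rank}, \ref{thm:frob} and~\ref{thm:iid}. We have not optimized the constants, and the comparison of $(i)$ with the bound of \cite{clpv} is asymptotic in $r$. Parts $(i)$ and $(ii)$ come from two choices of parameters in a single construction.

\section{A hard sequence of losses}\label{sec:construction}

This section proves the following statement.

\begin{theorem}\label{thm:general}
Let $h,n\ge1$ be integers, let $N=\sum_{i=0}^{n-1}\binom{hn}{i}$, and let $r\ge1+2^hN$. There is a tensor cone of rank $r$ with the following property. For every $T\ge n2^h$ there is a random sequence of losses, generated independently of the algorithm, such that
\[
\|m_t\|\le1,\qquad\|m_t\|_F^2\le2hN,\qquad\E[m_t\mid m_1,\dots,m_{t-1}]=0,
\]
and every algorithm satisfies
\[
\E\,\Reg_T=\E\Big\|\sum_{t=1}^Tm_t\Big\|\ge\frac{\sqrt{hnT}}{23}.
\]
\end{theorem}

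The regret involves the product $hn$, while the logarithm of the required rank is at most about the sum $h+n\ln h$. Here is the idea. The comparator encodes many signs, each in a vector of $\R^2$ that is close to a fixed basis vector. The losses probe up to $h$ of these vectors at once, one for each time scale, on mutually orthogonal subspaces. A vector whose sign is already decided can be cancelled by later losses at no cost in rank. Each layer has to carry along only $hn$ other vectors, and their tensor product lies largely in a subspace of dimension $N$.

Fix an integer $\tau\ge1$, and put
\[
d=2^h,\qquad\alpha=\frac1{2h},\qquad T_0=nd\tau .
\]

\paragraph{Sites.}
Let $\D$ be the family of dyadic intervals $\{j2^i,\dots,(j+1)2^i-1\}\subseteq\{0,\dots,d-1\}$ with $1\le i\le h$. Write $J^-$ and $J^+$ for the left and right halves of $J\in\D$. Each point lies in exactly $h$ of these intervals, so $\sum_{J\in\D}|J|=hd$.

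Every $J\in\D$ \emph{owns} $n$ sites, and every site carries a copy of $\R^2$ with orthonormal basis $f_0,f_1$. Tensor factors are labelled by their sites, so the order in which we write them does not matter. Let $R_a$ be the tensor product over the sites whose owner has left endpoint $a$. For each $a$, split the sites into three sets according to their owner $J$:
\[
A_a:\ \max J<a,\qquad B_a:\ a\in J,\qquad C_a:\ \min J>a .
\]
Then $R_{\le a}$ is the product over $A_a\cup B_a$, the space $R_{>a}$ is the product over $C_a$, and $|B_a|=hn$. Let
\[
\Pi_a:(\R^2)^{\otimes B_a}\to\R^N
\]
be the map that keeps the coordinates of the $N$ basis tensors with fewer than $n$ factors equal to $f_1$.

\paragraph{Windows and signs.}
Divide the rounds $1,\dots,T_0$ into consecutive epochs $b=0,\dots,d-1$ of $n\tau$ rounds each. For $J\in\D$, cut the rounds of the epochs $b\in J^+$ into $n$ consecutive windows of $|J|\tau/2$ rounds, and assign one window $S_q$ to each site $q$ owned by $J$. Windows of sites with different owners may overlap.

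Let $\eps_1,\dots,\eps_{T_0}$ be independent uniform signs. With the convention $\operatorname{sign}(0)=1$, put
\[
\sigma_q=\operatorname{sign}\Big(\sum_{t\in S_q}\eps_t\Big),\qquad\psi_q=\sqrt{1-\alpha}\,f_0+\sigma_q\sqrt\alpha\,f_1 .
\]
For a set $Q$ of sites, $\psi_Q$ denotes the unit vector $\bigotimes_{q\in Q}\psi_q$.

\paragraph{Losses.}
Consider a round $t$ in epoch $b$. The intervals $J\in\D$ with $b\in J^+$ form a chain $J_1\supsetneq\dots\supsetneq J_\kappa$, where $0\le\kappa\le h$. Let $q_i$ be the site owned by $J_i$ whose window contains $t$. These are all the sites whose window contains $t$.

Since $J_{i+1}\subseteq J_i^+$, the left halves $J_1^-,\dots,J_\kappa^-$ are disjoint. If $a\in J_i^-$, then $a<b$ and $a$ lies in each of $J_1,\dots,J_i$, so $q_1,\dots,q_i\in B_a$. The following is therefore well defined.

\begin{mdframed}
{\bf The loss in round $t$}\\[1mm]
For $1\le i\le\kappa$, let $E_{t,i}$ act as $f_0f_0^\top$ on each of the sites $q_1,\dots,q_{i-1}$, as $f_0f_1^\top$ on $q_i$, and as the identity on any other site. Let $W_t$ be the layered operator with layers
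\[
W_{t,a}=\frac1{\sqrt{|J_i^-|}}\;\psi_{A_a}^\top\otimes\big(\Pi_aE_{t,i}\big)\qquad\text{for }a\in J_i^-,\ 1\le i\le\kappa,
\]
and $W_{t,a}=0$ for all other $a$. The loss vector is $m_t=\eps_t\widehat W_t$.
\end{mdframed}

The proof of Theorem~\ref{thm:general} rests on two lemmas. The first shows that these losses are allowed.

\begin{lemma}\label{lem:admissible}
The operator $W_t$ is a function of $\eps_1,\dots,\eps_{t-1}$. It satisfies $\|W_t\|\le1$ and $\sum_a\|W_{t,a}\|_{\HS}^2\le hN$.
\end{lemma}

\begin{proof}
The only random part of a nonzero layer $W_{t,a}$ is $\psi_{A_a}$. The window of a site in $A_a$ ends before epoch $a$ begins, and $a<b$. This proves the first claim.

On the whole space $R$, the operator $P_i=E_{t,i}^\top E_{t,i}$ is the orthogonal projection onto the span of the basis tensors that have $f_0$ at $q_1,\dots,q_{i-1}$ and $f_1$ at $q_i$. No basis tensor has this form for two values of $i$, so $\sum_iP_i\preceq I$. Using $\psi_{A_a}\psi_{A_a}^\top\preceq I$ and $\Pi_a^\top\Pi_a\preceq I$, we get
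\[
W_t^\top W_t=\sum_{i=1}^\kappa\frac1{|J_i^-|}\sum_{a\in J_i^-}\psi_{A_a}\psi_{A_a}^\top\otimes\big(E_{t,i}^\top\Pi_a^\top\Pi_aE_{t,i}\big)\otimes I_{R_{>a}}\preceq\sum_{i=1}^\kappa P_i\preceq I .
\]

Finally, for $a\in J_i^-$ the layer $W_{t,a}$ has $N$ rows and norm at most $|J_i^-|^{-1/2}$. Hence each $i$ contributes at most $N$ to $\sum_a\|W_{t,a}\|_{\HS}^2$.
\end{proof}

The second lemma shows that the contributions of all sites add up along one pair of vectors.

\begin{lemma}\label{lem:large}
We have $\E\big\|\sum_{t=1}^{T_0}\eps_tW_t\big\|\ge\frac1{16}\sqrt{hnT_0}$.
\end{lemma}

\begin{proof}
Define the random vectors
\[
v=\bigotimes_q\psi_q,\qquad z=\frac1{\sqrt d}\Big((\Pi_a\psi_{B_a})\otimes\psi_{C_a}\Big)_{a=0}^{d-1},
\]
where the first product runs over all sites. For $J\in\D$ let $i(J)=1+|\{K\in\D:J\subseteq K^+\}|$, so that $i(J)\le h$. Let $Y_J$ be a binomial random variable with parameters $hn-i(J)$ and $\alpha$, and put
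\[
\gamma_J=\sqrt\alpha\,(1-\alpha)^{i(J)-1/2}\;\Pr[Y_J<n].
\]
The lemma is a consequence of the chain below, whose steps we then verify in turn:
\begin{align*}
\E\Big\|\sum_t\eps_tW_t\Big\|
&\overset{S1}{\ge}\E\sum_t\eps_t\,z^\top W_tv\\
&\overset{S2}{=}\sum_{J\in\D}\gamma_J\sqrt{\frac{|J|}{2d}}\ \sum_{q\text{ owned by }J}\E\Big|\sum_{t\in S_q}\eps_t\Big|\\
&\overset{S3}{\ge}\sum_{J\in\D}\frac{\sqrt\alpha}4\sqrt{\frac{|J|}{2d}}\cdot n\cdot\frac{\sqrt{|J|\tau}}2\\
&\overset{S4}{=}\frac{\sqrt{hnT_0}}{16}.
\end{align*}

\noindent{\bf S1:} For every outcome of the signs, $\|v\|=1$ and $\|z\|\le1$.

\medskip
\noindent{\bf S2:} Fix an outcome of the signs, a round $t$, an index $i$, and $a\in J_i^-$. The vectors $\psi_{A_a}$ and $\psi_{C_a}$ have norm one, so layer $a$ contributes
\[
\frac1{\sqrt{d\,|J_i^-|}}\ \psi_{B_a}^\top\Pi_a^\top\Pi_aE_{t,i}\psi_{B_a}
\]
to $z^\top W_tv$. With $B'=B_a\setminus\{q_1,\dots,q_i\}$ we have
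\[
E_{t,i}\psi_{B_a}=\sigma_{q_i}\sqrt\alpha\,(1-\alpha)^{(i-1)/2}\ f_0^{\otimes i}\otimes\psi_{B'} .
\]
The part of $\psi_{B_a}$ with $f_0$ at $q_1,\dots,q_i$ is $(1-\alpha)^{i/2}f_0^{\otimes i}\otimes\psi_{B'}$, and $\Pi_a^\top\Pi_a$ is diagonal in the tensor basis. Whatever the signs are, the squared coordinates of $\psi_{B'}$ form the law of $hn-i$ independent Bernoulli variables of mean $\alpha$.

Moreover, $i=i(J_i)$. Indeed, if $K\in\D$ strictly contains $J_i$, then $J_i$ lies in one half of $K$, so $b\in K^+$ holds exactly when $J_i\subseteq K^+$. Therefore
\[
\psi_{B_a}^\top\Pi_a^\top\Pi_aE_{t,i}\psi_{B_a}=\sigma_{q_i}\gamma_{J_i}.
\]
Summing over $a\in J_i^-$ and over $i$ gives
\[
z^\top W_tv=\sum_{i=1}^\kappa\sigma_{q_i}\gamma_{J_i}\sqrt{\frac{|J_i|}{2d}} .
\]
A site $q$ appears in this sum exactly when $t\in S_q$, and its coefficient does not depend on $t$. Multiply by $\eps_t$, sum over $t$, and use $\sigma_q\sum_{t\in S_q}\eps_t=|\sum_{t\in S_q}\eps_t|$. The resulting identity holds for each outcome, so dependence among the $\sigma_q$ is irrelevant.

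\medskip
\noindent{\bf S3:} We have $(1-\alpha)^{i(J)-1/2}\ge1-h\alpha=1/2$. Since $\E Y_J\le n/2$, Markov's inequality gives $\Pr[Y_J<n]\ge1/2$. Hence $\gamma_J\ge\sqrt\alpha/4$. The scalar Khintchine inequality \cite{szarek} gives $\E|\sum_{t\in S_q}\eps_t|\ge\sqrt{|S_q|/2}=\sqrt{|J|\tau}/2$.

\medskip
\noindent{\bf S4:} Substituting $\alpha=1/(2h)$ and $\sum_J|J|=hd$ turns the sum into $n\sqrt{hd\tau}/16$, and $T_0=nd\tau$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:general}.} Take the tensor cone that Lemma~\ref{lem:embed} associates with $R_0,\dots,R_{d-1}$, $N$ and $r$. It does not depend on $T$. Let $\tau=\lfloor T/(nd)\rfloor\ge1$, so that $T/2\le T_0\le T$. Use the losses above in the first $T_0$ rounds and zero losses afterwards. The two norm bounds follow from Lemmas~\ref{lem:embed} and~\ref{lem:admissible}.

Both $W_t$ and $p_t$ are determined by $\eps_1,\dots,\eps_{t-1}$ and the internal randomness of the algorithm. Hence $m_t$ has conditional mean zero and $\E\la m_t,p_t\ra=0$. By Lemmas~\ref{lem:norms}, \ref{lem:embed} and~\ref{lem:large},
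\[
\E\,\Reg_T=-\E\,\lambda_{\min}\Big(\sum_tm_t\Big)=\E\Big\|\sum_tm_t\Big\|=\E\Big\|\sum_{t\le T_0}\eps_tW_t\Big\|\ge\frac{\sqrt{hnT}}{16\sqrt2}.
\]
Since $16\sqrt2<23$, the theorem follows. \qed

\section{The \ref{SCMWU} bound fails without self-duality}\label{sec:rank}

We now choose $h$ and $n$ so that the number of layers and their width are both polynomial in $r$.

\begin{theorem}\label{thm:rank}
For every $r\ge8$ there is a tensor cone of rank $r$ on which, for every $T\ge r$, the losses with $\|m_t\|\le1$ force regret $\frac1{200}\sqrt T\,\ln r/\sqrt{\ln\ln r}$.
\end{theorem}

\begin{proof}
Let
\[
h=\Big\lfloor\frac{\ln r}2\Big\rfloor,\qquad n=\Big\lfloor\frac h{1+\ln h}\Big\rfloor .
\]
Both are at least one, because $\ln8>2$ and $1+\ln h\le h$. By the binomial theorem,
\[
Nh^{-n}\le\sum_{i=0}^{hn}\binom{hn}{i}h^{-i}=(1+1/h)^{hn}\le\exp(n),
\]
so $N\le\exp(n(1+\ln h))\le\exp(h)$. Hence $2^hN<\exp(2h)\le r$, and likewise $n2^h\le r\le T$. Thus Theorem~\ref{thm:general} applies.

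Rounding down a number that is at least one loses at most a factor of two. Also, for $r\ge8$ we have $1+\ln h\le1-\ln2+\ln\ln r\le2\ln\ln r$. Therefore
\[
hn\ge\frac{h^2}{2(1+\ln h)}\ge\frac{\ln^2r}{64\ln\ln r}.
\]
As $23\cdot8<200$, the stated bound holds on average over the random loss sequence. For each algorithm it then holds for some fixed sequence.
\end{proof}

\paragraph{Remark on regularizers and reductions.}
On the trace-one slice of a symmetric cone, the negative entropy has range $\ln r$ and is $1$-strongly convex in the trace norm \cite[Theorem 7]{bllv}. One could try to extend \ref{SCMWU} by finding a similar function for homogeneous cones, or by mapping the losses into a Jordan algebra of polynomial rank. The next statement excludes both, the second for linear maps of bounded distortion. Here the trace norm is the dual of the operator norm on $\V$, and the norm of a Jordan algebra element is its largest absolute eigenvalue.

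\begin{corollary}\label{cor:no}
Consider the cone of Theorem~\ref{thm:rank}, and let $L_r=\ln^2r/(400^2\ln\ln r)$.
\begin{enumerate}[(i)]
\item If $\Phi:\U\to\R$ is continuous and $1$-strongly convex in the trace norm, then $\max\Phi-\min\Phi\ge L_r$.
\item Let $\cj$ be a Euclidean Jordan algebra of rank $r'$. If a linear map $\Lambda:\V\to\cj$ satisfies $\|x\|\le\|\Lambda x\|\le\rho\|x\|$ for all $x$, then $2r'\ge\exp(L_r/\rho^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound of Theorem~\ref{thm:rank} equals $2\sqrt{L_rT}$.

(i) With a tuned stepsize, Follow-the-Regularized-Leader with regularizer $\Phi$ has regret at most $2\sqrt{(\max\Phi-\min\Phi)T}$ \cite[Theorem 2.11]{shalev}. Compare the two bounds at $T=r$.

(ii) Take $T\ge\max\{r,\ln(2r')\}$ and the random losses $m_t$ from the proof of Theorem~\ref{thm:rank}. Run \ref{SCMWU} in $\cj\oplus\cj$, which has rank $2r'$, on the losses $\rho^{-1}(\Lambda m_t,-\Lambda m_t)$. These have norm at most one and conditional mean zero. The expected regret is therefore $\rho^{-1}\E\|\Lambda\sum_tm_t\|\ge2\rho^{-1}\sqrt{L_rT}$. By \cite[Theorem 5.1]{clpv} it is at most $2\sqrt{T\ln(2r')}$.
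\end{proof}

\section{Homogeneous cones vs density matrices under a Frobenius bound}\label{sec:frob}

Suppose that $\|m_t\|\le1$ and $\|m_t\|_F^2\le k$. Over density matrices, the parameter $k$ can replace the rank in the regret bound. Indeed, such a loss has Schatten $s$-norm at most $k^{1/s}$ for every $s\ge2$. Regularizing by the square of the dual Schatten norm gives regret at most $k^{1/s}\sqrt{(s-1)T}$ \cite{kst}, which is $O(\sqrt{T\ln k})$ for $k\ge2$ and $s=2+2\ln k$. Over homogeneous cones the dependence on $k$ is exponentially worse, and we can determine it up to a constant factor.

\begin{theorem}\label{thm:frob}
Let $k\ge2$, and consider losses with $\|m_t\|\le1$ and $\|m_t\|_F^2\le k$.
\begin{enumerate}[(i)]
\item On every homogeneous cone, Online Gradient Descent has regret at most $\sqrt{8kT}$.
\item For every $r\ge1+2^{k/2}$ there is a tensor cone of rank $r$ on which, for every $T\ge2^{k/2}$, these losses force regret $\sqrt{kT}/46$.
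\end{enumerate}
\end{theorem}

\begin{proof}
(i) On a convex set of Euclidean diameter $D$, with gradients of norm at most $\sqrt k$, Online Gradient Descent with stepsize $\eta$ has regret at most $D^2/(2\eta)+\eta kT/2$ \cite{zinkevich}. The best stepsize gives $D\sqrt{kT}$. Identify $\V$ with its dual through the inner product of $\|\cdot\|_F$. By Lemma~\ref{lem:norms}, $|\la x,u\ra|\le\sqrt2\|x\|_F$ for all $u\in\U$, so $D\le2\sqrt2$.

(ii) Apply Theorem~\ref{thm:general} with $n=1$ and $h=\lfloor k/2\rfloor\ge k/4$. Then $N=1$, so $\|m_t\|_F^2\le2h\le k$, and the expected regret is at least $\sqrt{hT}/23\ge\sqrt{kT}/46$.
\end{proof}

Part (i) does not use the assumption $\|m_t\|\le1$. So on the cones of part (ii), adding this assumption to the Frobenius bound improves the optimal regret by at most a constant factor. Conversely, $\|m_t\|\le1$ implies $\|m_t\|_F^2\le2r$ by Lemma~\ref{lem:norms}. Part (i) therefore gives regret at most $4\sqrt{rT}$ in the unrestricted game on any homogeneous cone of rank $r$.

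\section{Independent losses obey the \ref{SCMWU} rate}\label{sec:iid}

In Section~\ref{sec:construction} the direction of each loss depends on earlier signs. The following Khintchine inequality shows that such dependence is necessary.

\begin{theorem}\label{thm:khintchine}
Let $\V$ realize a homogeneous cone of rank $r\ge2$. For fixed $m_1,\dots,m_T\in\V$ and independent uniform signs $\eps_t$,
\[
\E\Big\|\sum_{t=1}^T\eps_tm_t\Big\|\le6\sqrt{\ln r}\,\Big(\sum_{t=1}^T\|m_t\|^2\Big)^{1/2}.
\]
\end{theorem}

The usual moment proof of the matrix Khintchine inequality \cite{buchholz} bounds the norm by the trace of a power, and so pays for the size of the matrices. We replace the trace by $r$ test vectors. Write $x^{(l)}$ for the principal submatrix of $x\in\V$ formed by the first $l$ blocks, and fix a unit vector $\xi_l$ supported on block $l$.

\begin{lemma}\label{lem:test}
For every $x\in\V$ and every integer $s\ge1$,
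\[
\|x\|^s\le2s\sum_{l=1}^r\big\|(x^{(l)})^s\xi_l\big\| .
\]
\end{lemma}

\begin{proof}
For small $|\delta|$, Theorem~\ref{thm:ishi} gives $I-\delta x=GG^\top$. Since $G$ is block lower triangular, $I-\delta x^{(l)}=G^{(l)}(G^{(l)})^\top$, and the last diagonal block of $(I-\delta x^{(l)})^{-1}$ is $g_l^{-2}I$. Expanding in powers of $\delta$ shows that the last diagonal block of every power of $x^{(l)}$ is a multiple of the identity. Put $c_l=\|(x^{(l)})^s\xi_l\|$. Applying this fact to the power $2s$, we obtain
\begin{equation}\label{eq:scalar}
\|(x^{(l)})^s\xi\|=c_l\|\xi\|\qquad\text{for every $\xi$ supported on block $l$.}
\end{equation}

Let $\nu_l=\|x^{(l)}\|$ and $\nu_0=0$, so that $\nu_{l-1}\le\nu_l$. Choose a unit eigenvector $w$ of $x^{(l)}$ with eigenvalue $\pm\nu_l$. Write $w=w'+w''$, where $w''$ is its component in block $l$. Then
\[
\nu_l=\big|w'^\top x^{(l)}w'+w'^\top x^{(l)}w''+w''^\top x^{(l)}w\big|\le\nu_{l-1}+2\nu_l\|w''\| .
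\]
By \eqref{eq:scalar}, $\nu_l^s\|w''\|^2=|w^\top(x^{(l)})^sw''|\le c_l\|w''\|$, and so $\nu_l^s\|w''\|\le c_l$. Consequently
\[
\nu_l^s-\nu_{l-1}^s\le s\nu_l^{s-1}(\nu_l-\nu_{l-1})\le2s\nu_l^s\|w''\|\le2sc_l .
\]
Summing over $l$ proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:khintchine}.} Put $x=\sum_t\eps_tm_t$ and $M=\sum_t\|m_t\|^2$. Expand $\xi_l^\top(x^{(l)})^{2s}\xi_l$ as a sum of products. Every product of signs has expectation zero or one, and $\|m_t^{(l)}\|\le\|m_t\|$. Hence
\[
\E\big\|(x^{(l)})^s\xi_l\big\|^2\le\E\Big(\sum_t\eps_t\|m_t\|\Big)^{2s}\le(2s-1)!!\,M^s\le(sM)^s ,
\]
where the middle step compares the signs with standard Gaussians. Lemma~\ref{lem:test} and Jensen's inequality now give $\E\|x\|\le(2sr)^{1/s}\sqrt{sM}$.

Take $s=\lceil2\ln(2r)\rceil$. Then $(2r)^{1/s}\le1.65$ and $s^{1/s}\le1.45$, while $s\le5.5\ln r$ for $r\ge2$. Since $1.65\cdot1.45\cdot\sqrt{5.5}<6$, the theorem follows. \qed

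\medskip
Follow-the-Leader takes any $p_1\in\U$ and lets $p_{t+1}$ minimize $\la m_1+\dots+m_t,p\ra$ over $\U$, with a measurable rule for ties.

\begin{theorem}\label{thm:iid}
On a homogeneous cone of rank $r\ge2$, let $m_1,\dots,m_T$ be i.i.d.\ with $\|m_t\|\le1$. Then Follow-the-Leader satisfies $\E\,\Reg_T\le63\sqrt{T\ln r}$.
\end{theorem}

\begin{proof}
Let $\mu=\E m_1$ and $Z_t=\sum_{i\le t}(m_i-\mu)$. Symmetrization and Theorem~\ref{thm:khintchine}, applied conditionally on the losses, give
\[
\E\|Z_t\|\le2\,\E\Big\|\sum_{i\le t}\eps_im_i\Big\|\le12\sqrt{t\ln r}.
\]
The point $p_{t+1}$ minimizes $\la\mu+Z_t/t,\cdot\ra$, so Lemma~\ref{lem:norms} gives $\la\mu,p_{t+1}\ra\le\lambda_{\min}(\mu)+2\|Z_t\|/t$. Moreover $\E\la m_t,p_t\ra=\E\la\mu,p_t\ra$, and $\lambda_{\min}(\sum_tm_t)\ge T\lambda_{\min}(\mu)-\|Z_T\|$. The first round contributes at most $2$. Thus
\[
\E\,\Reg_T\le2+24\sqrt{\ln r}\sum_{t=1}^{T-1}\frac1{\sqrt t}+12\sqrt{T\ln r}\le2+60\sqrt{T\ln r}\le63\sqrt{T\ln r}.\qedhere
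\]
\end{proof}

This rate cannot be improved on any homogeneous cone. Block diagonal losses whose $r$ diagonal entries are independent signs force expected regret equal to the expected maximum of $r$ independent simple random walks. For long horizons this is of order $\sqrt{T\ln r}$ \cite[Section 3.7]{cbl}.

\section{Concluding Remarks}

The rank of a homogeneous cone controls its barrier parameter and, by Theorem~\ref{thm:iid}, its regret against i.i.d.\ losses, in the same way as for a symmetric cone. Adversarial regret behaves differently. By Theorem~\ref{thm:rank}, no algorithm achieves $O(\sqrt{T\ln r})$ on all homogeneous cones, so the guarantee of \ref{SCMWU} needs more than homogeneity. Under a Frobenius bound, Theorem~\ref{thm:frob} shows that gradient descent is already optimal for this class, up to a constant factor.

Our bounds leave a gap in the dependence on the rank, and it would be interesting to know whether $\ln r/\sqrt{\ln\ln r}$ is the true worst-case order. The cones we use also have very large dimension. Some growth is unavoidable: matrix multiplicative weights applied to a realization by $n\times n$ matrices has regret $O(\sqrt{T\ln n})$, so any example requires realizations of superpolynomial size in $r$. How small they can be is a second question that we leave open.

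\end{document}
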